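# Estimating Feature-Label Dependence Using $n^{4/3}$ Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gini distance covariance, like distance covariance and the maximum mean discrepancy, detects dependence of size $1/n$ from $n$ observations at the price of $n^2$ distance evaluations. Known faster methods either lose this accuracy or assume structure in the kernel or the data. This paper determines how many evaluations are needed. A multilevel estimator is presented that attains the worst-case accuracy of the full statistic with $O(n^{4/3})$ evaluations and $O(n^{4/3}\log n)$ arithmetic operations, for every bounded kernel, distribution and dimension. It yields a dependence test with a finite-sample Type I error guarantee. The exponent $4/3$ is then shown to be optimal among procedures that access the features through pairwise distances. The lower bound holds for the Euclidean distance and the Gaussian kernel, even when pairs are chosen adaptively from an unlimited sample. Up to logarithms, the minimax error for the square root of Gini distance covariance, given $n$ observations and $T$ evaluations, is therefore $n^{-1/2}+T^{-3/8}$.

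## 1 Introduction

Supervised learning with many features commonly starts by measuring how strongly each feature, or group of features, depends on the label. Measures built from pairwise distances are attractive for this purpose because they respond to nonlinear dependence and need no density estimate. Examples are distance covariance [3], the maximum mean discrepancy (MMD) [4], and Gini distance covariance [2], which Zhang et al. [1] generalized to reproducing kernel Hilbert spaces.

The common drawback of these statistics is their quadratic cost. Zhang et al. list it among the limitations of their method, and they compute their statistics from only 5,000 of the 60,000 MNIST training images. Discarding data has a price. Under independence the full statistic fluctuates on the scale $1/n$, so it detects a covariance of that order. A subsample that uses $T$ distances has a worst-case detection threshold of order $T^{-1/2}$. We ask whether this loss is necessary. Work related to this question is reviewed next.

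### 1.1 Related Work

Errors below refer to the square root of the covariance, which is a Hilbert space norm. With unlimited computation its minimax rate is $n^{-1/2}$; see [7] for the MMD.

#### 1.1.1 Using Fewer Pairs

Gretton et al. [4] proposed a linear-time statistic. Zaremba et al. [8] averaged over blocks, and Schrab et al. [9] studied general incomplete U-statistics. Ramdas et al. [10] quantified the resulting trade-off between time and power. With $T$ evaluations these estimators have worst-case error $T^{-1/4}$, the same as subsampling.

#### 1.1.2 Using Structure

For scalar features and the Euclidean distance, sorting gives an exact $O(n\log n)$ algorithm [2], [11]. Nyström estimators [12], [13] keep the optimal rate at subquadratic cost when the kernel spectrum decays fast enough. Domingo-Enrich et al. [14] obtained near-linear time by compression, for smooth kernels and light-tailed data in fixed dimension. Choi and Kim [15] obtained subquadratic tests from random features under smoothness or distributional assumptions. We know of no earlier method that improves the exponent in $T^{-1/4}$ for all bounded kernels and all distributions.

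#### 1.1.3 Query Complexity

The number of kernel entries that must be read has been studied for learning [16], for ridge regression and clustering [17], and for low-rank approximation [18]. Backurs et al. [19] estimated the sum of a kernel matrix with nonnegative entries. A dependence statistic is a signed sum whose terms nearly cancel, which is a different problem.

### 1.2 An Overview of the Proposed Approach

We use randomly drawn observations as landmarks and split the kernel into layers. Each layer holds what is gained by doubling the number of landmarks. Later layers are expensive to evaluate but have small variance, so they need few observations. This combines multilevel Monte Carlo [20] with the idea of removing a low-rank part before sampling, as in Hutch++ [21]. The contributions are the following.

- *Optimal accuracy at subquadratic cost.* The error $O(n^{-1/2})$ is attained with $O(n^{4/3})$ evaluations, with no assumption on the spectrum, the distribution or the dimension (Theorems 2 and 3). The method also covers distance covariance and the MMD.
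- *Simple dependence tests.* A sign-flipping test controls the Type I error in finite samples. It detects a covariance of order $1/n$ without evaluating further distances (Corollary 4).
- *A matching lower bound.* Detecting a covariance of size $\gamma$ requires $\gamma^{-4/3}/\log^5(1/\gamma)$ evaluations, however they are chosen (Theorem 6).

### 1.3 Outline of the Paper

Section 2 writes Gini distance covariance in terms of Hilbert space means and introduces the landmarks. Section 3 presents the estimators and tests. Section 4 proves the lower bound. Section 5 treats the arithmetic cost, and Section 6 concludes. Two technical lemmas are proved in the appendices.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

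## 2 Gini Distance Covariance in Hilbert Space

In this section we reduce Gini distance covariance to the squared norm of a mean. We then show that random landmarks reduce the variance of any bounded kernel.

### 2.1 Energy Distance and Gini Distance Covariance

Let $X$ be a feature and let $Y\in\{1,\dots,K\}$ be a label with $\Pr(Y=k)=p_k>0$. We consider distance functions of the form
$$
d(x,x')=\|\phi(x)-\phi(x')\|^2\le1, \tag{1}
$$
where $\phi$ is a measurable map into a separable Hilbert space. These are the bounded semimetrics of negative type [5], [6]. After rescaling they include the Euclidean distance on a bounded set, the kernel-induced distances $d_\kappa$ of [1], and their squares, which give the MMD. The map $\phi$ is never computed.

Let $X'$ be an independent copy of $X$, and let $X_k,X_k'$ be independent draws from class $k$. Put $\mu_k=\mathbb E\phi(X_k)$ and $\bar\mu=\mathbb E\phi(X)$. The energy distance between class $k$ and the whole population is $2\|\mu_k-\bar\mu\|^2$. Expanding the squares shows that the Gini distance covariance is
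$$
\mathrm{gCov}=\mathbb E\,d(X,X')-\sum_kp_k\,\mathbb E\,d(X_k,X_k')=2\sum_kp_k\|\mu_k-\bar\mu\|^2 . \tag{2}
$$
An inner product of two differences costs four evaluations:
$$
2\langle\phi(x_1)-\phi(x_1'),\phi(x_2)-\phi(x_2')\rangle=d(x_1,x_2')+d(x_1',x_2)-d(x_1,x_2)-d(x_1',x_2'). \tag{3}
$$

It therefore suffices to solve the following problem. A random vector $\xi$ satisfies $\|\xi\|\le1$ and has mean $\mu$. Estimate $\theta=\|\mu\|^2$ from inner products of independent copies of $\xi$.

### 2.2 Random Landmarks

Let $z_1,z_2,\dots$ be independent copies of $\xi$, called landmarks. Define
$$
S=\mathbb E\,\xi\otimes\xi,\qquad R_s=\Big(I+\sum_{l\le s}z_l\otimes z_l\Big)^{-1},\qquad \rho_s=\operatorname{tr}(R_sSR_sS),
$$
so that $I=R_0\succeq R_1\succeq\cdots\succeq0$. Let $A_s=I+(\langle z_l,z_{l'}\rangle)_{l,l'\le s}$ and $k_s(x)=(\langle z_l,x\rangle)_{l\le s}$. The Woodbury identity gives
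$$
\langle x,R_sy\rangle=\langle x,y\rangle-F_s(x,y),\qquad F_s(x,y)=k_s(x)^\top A_s^{-1}k_s(y), \tag{4}
$$
with $F_0=0$. Thus $F_s$ is a regularized Nyström approximation of the inner product, and $\rho_s$ is the mean square of its residual on two independent copies of $\xi$.

**Lemma 1.** *The sequence $\rho_s$ is nonincreasing, and $\sum_{s\ge0}\mathbb E\rho_s\le2$.*

*Proof.* The number $\rho_s$ is the squared Hilbert–Schmidt norm of $S^{1/2}R_sS^{1/2}$. This norm is monotone on positive operators, which proves the first claim. For $z=z_{s+1}$,
$$
R_s-R_{s+1}=\frac{R_sz\otimes R_sz}{1+\langle z,R_sz\rangle},
$$
and the denominator is at most $2$. Averaging over $z$ gives
$$
\mathbb E\operatorname{tr}(SR_s)-\mathbb E\operatorname{tr}(SR_{s+1})\ge\tfrac12\mathbb E\rho_s .
$$
The left side telescopes, and $\operatorname{tr}S\le1$. ∎

A similar trace argument is used in the analysis of randomly pivoted Cholesky factorization [22]. The lemma does not say that $F_s(\mu,\mu)$ is close to $\theta$. It says that the remainder can be estimated with small variance.

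## 3 Dependence Tests

We first construct an unbiased estimator of $\theta$. Uniform bounds and a test for Gini distance covariance follow. We then discuss other dependence measures.

### 3.1 Estimation

Fix an integer $m\ge1$, and let $J$ be the largest integer with $2^J\le m^{2/3}$. For $0\le j\le J$ put
$$
s_j=2^j-1,\qquad m_j=\lceil m2^{-j/2}\rceil .
$$
Define the layers $Q_j=R_{s_j}-R_{s_{j+1}}$ for $j<J$ and $Q_J=R_{s_J}$. They satisfy $0\preceq Q_j\preceq R_{s_j}$ and $\sum_jQ_j=I$.

Let $\bar a_j$ and $\bar b_j$ each be an average of $m_j$ copies of $\xi$. All these copies are distinct from each other and from the landmarks. The estimator is
$$
\hat\theta=\sum_{j=0}^J\langle\bar a_j,Q_j\bar b_j\rangle . \tag{5}
$$

**Theorem 2.** *The estimator (5) uses at most $15m$ copies of $\xi$ and at most $Cm^{4/3}$ inner products, whose positions are fixed in advance. It is unbiased, and*
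$$
\mathbb E(\hat\theta-\theta)^2\le\frac{4\theta}{m}+\frac4{m^2}.
$$

*Proof.* We have $m_j\le2m2^{-j/2}$, so the number of copies is $s_J+2\sum_jm_j\le15m$.

By (4), the term with $j<J$ equals $F_{s_{j+1}}(\bar a_j,\bar b_j)-F_{s_j}(\bar a_j,\bar b_j)$. Apart from the entries of $A_{s_J}$, it needs $2m_js_{j+1}\le8m2^{j/2}$ inner products. The last term needs $m_J^2+2m_Js_J$, and $A_{s_J}$ needs $s_J^2$. Since $2^J\asymp m^{2/3}$, the total is $O(m^{4/3})$.

Now condition on the landmarks. The terms of (5) are independent, with means $\theta^{(j)}=\langle\mu,Q_j\mu\rangle\ge0$ that sum to $\theta$. This proves unbiasedness. Let $\Sigma\preceq S$ be the covariance operator of $\xi$. The variance of the $j$-th term is
$$
\frac{2\langle Q_j\mu,\Sigma Q_j\mu\rangle}{m_j}+\frac{\operatorname{tr}(Q_j\Sigma Q_j\Sigma)}{m_j^2}.
$$
Monotonicity of the Hilbert–Schmidt norm gives
$$
\operatorname{tr}(Q_j\Sigma Q_j\Sigma)\le\operatorname{tr}(Q_jSQ_jS)\le\rho_{s_j}.
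$$
In particular $\|Q_j^{1/2}\Sigma Q_j^{1/2}\|\le\rho_{s_j}^{1/2}$, so $\langle Q_j\mu,\Sigma Q_j\mu\rangle\le\rho_{s_j}^{1/2}\theta^{(j)}$. With $\Omega=\sum_j2^j\rho_{s_j}$, the conditional variance of $\hat\theta$ is therefore at most
$$
\frac{2\theta\sqrt\Omega}{m}+\frac{\Omega}{m^2}.
$$
For $j\ge1$, monotonicity gives $2^j\rho_{s_j}\le2\sum_{s_{j-1}<s\le s_j}\rho_s$. Hence Lemma 1 yields $\mathbb E\Omega\le4$ and $\mathbb E\sqrt\Omega\le2$. ∎

### 3.2 Uniform Convergence Bounds

Take an iid sample $(X_i,Y_i)$, $i=1,\dots,2n$, and put $\xi_i=\phi(X_i)-\phi(X_{n+i})$ for $i\le n$. Let $n_k$ be the number of $i\le n$ with $Y_i=k$.

Given $Y_1,\dots,Y_n$, the vectors $\xi_i$ with label $k$ are iid with mean $\mu_k-\bar\mu$ and norm at most $1$. Apply (5) to them with $m=\lfloor n_k/15\rfloor$ to obtain $\hat\theta_k$. If $n_k<15$, set $\hat\theta_k=0$. Define
$$
\widehat{\mathrm{gCov}}=2\sum_k\frac{n_k}{n}\,\hat\theta_k . \tag{6}
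$$

**Theorem 3.** *For every $d$ satisfying (1) and every distribution of $(X,Y)$, the estimator (6) uses at most $Cn^{4/3}$ evaluations of $d$, and*
$$
\mathbb E\big(\widehat{\mathrm{gCov}}-\mathrm{gCov}\big)^2\le C\Big(\frac{\mathrm{gCov}}n+\frac{K^2}{n^2}\Big),\qquad
\mathbb E\Big(\sqrt{\max(\widehat{\mathrm{gCov}},0)}-\sqrt{\mathrm{gCov}}\Big)^2\le\frac{CK}n .
$$

*Proof.* The count follows from (3), Theorem 2 and $\sum_kn_k^{4/3}\le n^{4/3}$.

Write $g=\mathrm{gCov}$ and $\theta_k=\|\mu_k-\bar\mu\|^2\le1$. Given the labels, the $\hat\theta_k$ are independent. By Theorem 2, the conditional variance of (6) is at most $Cn^{-2}\sum_k(n_k\theta_k+1)$. Its expectation is at most $C(g/n+K/n^2)$.

The conditional mean of (6) differs from $\frac2n\sum_{i\le n}\theta_{Y_i}$ by at most $28K/n$, the contribution of the classes with $n_k<15$. This last average has mean $g$ and variance at most $2g/n$. The first inequality follows.

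For real $x$ we have $(\sqrt{\max(x,0)}-\sqrt g)^2\le\min\{|x-g|,(x-g)^2/g\}$. The second inequality follows by using the first bound when $g\le K/n$ and the second otherwise. ∎

Exponential bounds follow in the usual way. Split the sample into $L\le n$ equal parts and take the median of the $L$ estimates. By the inequalities of Chebyshev and Hoeffding, its error exceeds $C(\sqrt{\mathrm{gCov}\cdot L/n}+KL/n)$ with probability at most $e^{-L/8}$. Screening many features at once thus costs only a logarithm of their number.

Next we test the hypothesis $H_0$ that $X$ and $Y$ are independent. Fix $\alpha\in(0,1)$. Recompute (6) $\lceil1/\alpha\rceil$ times, each time multiplying the $\xi_i$ by fresh independent random signs. Reject $H_0$ if the original value is strictly larger than all the recomputed ones. Changing signs requires no new distances.

**Corollary 4.** *The test uses at most $Cn^{4/3}$ evaluations. Its errors satisfy*
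$$
\text{Type I}\le\alpha,\qquad \text{Type II}\le C\Big(\frac1{n\,\mathrm{gCov}}+\frac{K^2}{\alpha\,(n\,\mathrm{gCov})^2}\Big).
$$

*Proof.* Under $H_0$ the $\xi_i$ are symmetric and independent of the labels. The original and recomputed values are then exchangeable, which gives the Type I bound.

Under any distribution, the sign-flipped vectors have mean zero in each class. The proof of Theorem 3, with every $\theta_k=0$, bounds the second moment of each recomputed value by $CK^2/n^2$. The test rejects if the original value exceeds $\mathrm{gCov}/2$ and no recomputed value does. Chebyshev's inequality and a union bound finish the proof. ∎

### 3.3 Connections to Generalized Distance Covariance

Theorem 2 applies equally to the other statistics of this type.

**Corollary 5.** *Each quantity $\theta$ below has an unbiased estimator with variance at most $4\theta/m+4/m^2$ that uses $O(m^{4/3})$ evaluations. In the first two cases it uses $O(m)$ observations.*

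1. *Half the energy distance between two distributions, equivalently their squared MMD, for a distance satisfying (1).*
2. *The generalized distance covariance of arbitrary $X$ and $Y$, for two distances satisfying (1). Up to normalization, this is the Hilbert–Schmidt independence criterion [5].*
3. *The form $w^\top Aw$, for a positive semidefinite matrix $A$ with diagonal at most $1$ and a known vector $w$ with $\|w\|_1=1$. Here an evaluation reads one entry of $A$.*

*Proof.* In case 1 take $\xi=\phi(X)-\phi(\tilde X)$, with one observation from each distribution.

In case 2 let $\phi$ and $\psi$ be the two embeddings, and take $\xi=(\phi(X)-\phi(X'))\otimes(\psi(Y)-\psi(Y'))$ for an independent copy $(X',Y')$. Its mean is twice the cross-covariance operator, so $\|\mathbb E\xi\|^2$ is the distance covariance [5], [6]. Its inner products factor into two inner products of the form (3).

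In case 3 write $A_{ij}=\langle a_i,a_j\rangle$ and take $\xi=\operatorname{sign}(w_i)a_i$ with probability $|w_i|$. ∎

## 4 Lower Bounds

In this section we show that the exponent $4/3$ cannot be reduced. We state the result, prove that a constant shift of a certain random matrix is hard to detect, and turn that matrix into a dependence problem.

### 4.1 The Cost of Detection

Let the features lie on the unit sphere of $\mathbb R^q$. Fix a distance of the form
$$
d(x,x')=\sum_{r\ge1}\beta_r\big(1-\langle x,x'\rangle^r\big)\le1,\qquad\beta_r\ge0,\quad\beta_1>0. \tag{7}
$$
It satisfies (1) with $\phi(x)=\bigoplus_r\sqrt{\beta_r/2}\,x^{\otimes r}$. Power series expansion shows that (7) includes

- the Euclidean distance $|x-x'|/2$,
- the default distance $(1-e^{-|x-x'|^2/\sigma^2})^{1/2}$ of [1], and
- the Gaussian MMD distance $1-e^{-|x-x'|^2/\sigma^2}$.

A *$T$-query procedure* receives an iid sample of any size and sees all the labels. It learns about the features by asking for at most $T$ values $\langle X_i,X_j\rangle$, each of which determines $d(X_i,X_j)$. It may be randomized, and each query may depend on the labels and on all earlier answers.

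**Theorem 6.** *Fix $d$ as in (7), and let $\gamma\to0$. Suppose that $q\ge\gamma^{-4}$ and*
$$
T\le\frac{\gamma^{-4/3}}{\log^5(1/\gamma)}.
$$
*For every $T$-query test there are distributions $P_0$ and $P_1$, each with two equally likely classes, such that $X$ and $Y$ are independent under $P_0$, $\mathrm{gCov}\ge\gamma$ under $P_1$, and*
$$
P_0(\text{reject})+P_1(\text{accept})\ge1-o(1).
$$
*The $o(1)$ term does not depend on the test.*

The proof is given in Sections 4.2 and 4.3. Together with Theorem 3 it determines the trade-off between data and computation.

**Corollary 7.** *Fix $d$ as in (7) and let $K=2$. Let $\mathcal R(n,T)$ be the minimax mean absolute error for $\sqrt{\mathrm{gCov}}$ of $T$-query procedures with $n$ observations, the worst case being over all dimensions and distributions. For large $T$, with $c$ depending on $d$,*
$$
c\Big(n^{-1/2}+\frac{T^{-3/8}}{\log^2T}\Big)\le\mathcal R(n,T)\le C\big(n^{-1/2}+T^{-3/8}\big).
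$$

*Proof.* For the upper bound, apply Theorem 3 to $\min(n,cT^{3/4})$ observations.

For the lower bound, take $\gamma=T^{-3/4}/\log^4T$, to which Theorem 6 applies. An estimator with error at most $\sqrt\gamma/8$, thresholded at $\sqrt\gamma/2$, would give a test with both errors at most $1/4$. This is impossible.

Finally, let $Y=\pm1$ be uniform, fix a unit vector $e$, and let $X=\pm Ye$ with probabilities $(1\pm a)/2$. Then $\mathrm{gCov}=a^2d(e,-e)/2$. The Kullback–Leibler divergence from the case $a=0$ is at most $na^2$, so Le Cam's two-point bound gives the term $n^{-1/2}$. ∎

### 4.2 Detecting a Shift of a Random Matrix

Let $D\to\infty$ be an integer, and put
$$
\ell=\log D,\qquad h=\lfloor D/\ell^5\rfloor,\qquad T=h^2,\qquad N=2T .
$$
Let $U,V,W$ be $D\times N$ matrices with independent $\mathcal N(0,1/D)$ entries and columns $u_i,v_i,w_i$. Let $M$ be an independent $D\times D$ matrix with independent $\mathcal N(0,1/(9D))$ entries. For each pair $e=\{i,j\}$ with $i\ne j$, define
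$$
H_e=v_iw_j^\top+v_jw_i^\top,\qquad G_e=\langle u_i,u_j\rangle+\langle M,H_e\rangle . \tag{8}
$$
A *strategy* knows $V$ and $W$. It deterministically and adaptively queries $T$ distinct pairs, and receives $G_e+t$ for an unknown real $t$. We regard the queried pairs as the edges of a graph.

The exponent can be anticipated as follows. Each $G_e$ has variance of order $1/D$, so averaging detects $t$ after about $1/(Dt^2)$ queries. The noise comes from a matrix of rank $O(D)$, so linear algebra removes it after about $D^2$ queries. The two costs equal $t^{-4/3}$ when $D=t^{-2/3}$.

To exclude every other strategy, we use both terms of (8). The vectors $u_i$ hide the shift on edges joining a vertex of high degree to one of low degree. The matrix $M$ hides it on the remaining edges.

Call a matrix $A$ *regular* if $\frac12|x|^2\le|Ax|^2\le2|x|^2$ for all $x$ with at most $2h$ nonzero entries. If $A$ is regular with columns $a_i$, then
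$$
\sum_i\delta_i\langle x,a_i\rangle^2\le2h|x|^2\quad\text{whenever }0\le\delta_i\le h\text{ and }\sum_i\delta_i\le2h^2 . \tag{9}
$$
Indeed, the left side is at most $h$ times the sum of the $2h$ largest values $\langle x,a_i\rangle^2$.

Call an $N\times N$ matrix *sparse* if it has at most $2h^2$ nonzero entries, with at most $h$ in each row and each column. For a set $\mathcal C$ of indices, let $P_{\mathcal C}$ and $P'_{\mathcal C}$ be the projections onto the orthogonal complements of $\{v_c:c\in\mathcal C\}$ and $\{w_c:c\in\mathcal C\}$.

**Lemma 8.** *With probability $1-o(1)$, the matrices $U,V,W$ are regular, and*
$$
\tfrac15\|B\|_F^2\le\|P_{\mathcal C}VBW^\top P'_{\mathcal C}\|_F^2\le3\|B\|_F^2 \tag{10}
$$
*for every $\mathcal C$ with $|\mathcal C|\le2h$ and every sparse $B$ that vanishes on the rows and columns in $\mathcal C$.*

The proof is given in Appendix A. For the rest of this subsection, fix regular $V,W$ satisfying (10) and fix a strategy. All $o(1)$ terms are uniform in these choices.

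Let $E$ be a graph with $T$ edges. Its *hubs* are the vertices of degree greater than $h$. They form a set $\mathcal C$ with $|\mathcal C|\le2h$. An edge is *light* if it contains no hub.

For light $e$ put $\tilde H_e=P_{\mathcal C}H_eP'_{\mathcal C}$, and let $\Gamma$ be the Gram matrix of these matrices. A vector $b$ indexed by the light edges corresponds to a sparse symmetric matrix $B$ with $\|B\|_F^2=2|b|^2$ and $\sum_eb_eH_e=VBW^\top$. Thus (10) gives $\Gamma\succeq\frac25I$. Define
$$
Z[b]=\sum_{e\text{ light}}(\Gamma^{-1}b)_e\tilde H_e .
$$
Then
$$
\langle Z[b],H_e\rangle=\begin{cases}b_e,&e\text{ light},\\0,&e\text{ contains a hub},\end{cases}\qquad\|Z[b]\|_F^2\le3|b|^2 . \tag{11}
$$
Let $\Xi$ be the symmetric $N\times N$ matrix, supported on the light edges, that represents the linear functional
$$
\langle M,Z[b]\rangle=\sum_{\{i,j\}\text{ light}}\Xi_{ij}b_{ij}. \tag{12}
$$

**Lemma 9.** *Let $E$ be the graph queried by the strategy when $t=0$. Then $\|\Xi\|\le1$ with probability $1-o(1)$.*

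The proof is given in Appendix B. It uses the fact that a strategy must choose each edge before seeing its value.

**Theorem 10.** *If $DTt^2\to0$, then the total variation distance between the laws of the answers under the shifts $0$ and $t$ tends to $0$.*

We change the hidden variables so that every answer moves by the same amount. An adaptive strategy makes the first-order cost of this change hard to control. We cancel that cost by moving in both directions, a device from proofs of the Mermin–Wagner theorem [23], [24].

*Proof.* Write $\omega=(U,M)$. Its density $f$ is proportional to $\exp(-\frac D2\|U\|_F^2-\frac{9D}2\|M\|_F^2)$.

*Step 1: a shift map for a fixed graph.* Fix a graph $E$ with $T$ edges and hub set $\mathcal C$. Let $z$ and $z'$ be the shortest vectors with $\langle z,v_c\rangle=\langle z',w_c\rangle=1$ for all $c\in\mathcal C$. Put
$$
Z_0=\tfrac12zz'^\top,\qquad r_e=1-\langle Z_0,H_e\rangle .
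$$
Then $r_e=0$ when both ends of $e$ are hubs.

For $i\notin\mathcal C$, let $\zeta_i$ be the shortest vector with $\langle\zeta_i,u_c\rangle=r_{ic}$ for every hub $c$ adjacent to $i$. It exists almost surely, because the $u_c$ are linearly independent. For hubs put $\zeta_c=0$. On the light edges define
$$
b'_{ij}=r_{ij}-\langle\zeta_i,u_j\rangle-\langle u_i,\zeta_j\rangle,\qquad b''_{ij}=-\langle\zeta_i,\zeta_j\rangle .
$$
For real $\tau$, let $\Phi^E_\tau$ be the map
$$
u_i\mapsto u_i+\tau\zeta_i,\qquad M\mapsto M+\tau\big(Z_0+Z[b']\big)+\tau^2Z[b''] .
$$
Substituting into (8) and using (11), separately for edges with two, one and no hubs, gives
$$
G_e(\Phi^E_\tau\omega)=G_e(\omega)+\tau\qquad\text{for all }e\in E. \tag{13}
$$
The map fixes the hub vectors, translates the other $u_i$ by functions of the hub vectors, and translates $M$ by a function of $U$. Outside a null set it is therefore a bijection that preserves Lebesgue measure.

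*Step 2: the size of the shift.* Regularity gives $|z|^2,|z'|^2\le2|\mathcal C|\le4h$, and so $\|Z_0\|_F\le2h$.

If $e$ joins $i\notin\mathcal C$ to a hub, then $\langle Z_0,H_e\rangle=\frac12(\langle z,v_i\rangle+\langle z',w_i\rangle)$. By (9), the squares of these numbers sum to at most $8h^2$. On the light edges, the upper bound in (10) for the empty set gives, by duality, $\sum_e\langle Z_0,H_e\rangle^2\le6\|Z_0\|_F^2$. Hence $\sum_{e\in E}r_e^2\le CT$.

Suppose that $U$ is regular. A vertex $i\notin\mathcal C$ has at most $h$ neighbors. Therefore $|\zeta_i|^2\le2\sum_cr_{ic}^2$, summed over the adjacent hubs, and $\sum_{j\sim i}\langle\zeta_i,u_j\rangle^2\le2|\zeta_i|^2$. It follows that, for every $E$,
$$
\sum_i|\zeta_i|^2\le CT,\qquad|b'|^2\le CT,\qquad|b''|^2\le\Big(\sum_i|\zeta_i|^2\Big)^2\le CT^2 . \tag{14}
$$
The matrix $(\langle\zeta_i,\zeta_j\rangle)$ is positive semidefinite, so (12) also gives
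$$
|\langle M,Z[b'']\rangle|\le\tfrac12\|\Xi\|\sum_i|\zeta_i|^2\le CT\|\Xi\| . \tag{15}
$$

*Step 3: the adaptive graph.* Let $E(\omega)$ be the graph queried under shift $0$. For $\tau=\pm t$ define
$$
\Psi_\tau(\omega)=\Phi_{-\tau}^{E(\omega)}(\omega),\qquad L_\tau(\omega)=\frac{f(\Psi_\tau\omega)}{f(\omega)} .
$$
By (13) and induction on the queries, the run on $\Psi_\tau\omega$ under shift $\tau$ has the same queries and answers as the run on $\omega$ under shift $0$. In particular $\Psi_\tau\omega$ determines $E(\omega)$, so $\Psi_\tau$ is injective. It preserves Lebesgue measure on each of the finitely many sets $\{E(\omega)=E\}$.

Let $\nu_\tau$ be the law of the answers under shift $\tau$. A change of variables shows that, for every measurable set $\mathcal B$ of answer sequences,
$$
\nu_\tau(\mathcal B)\ge\mathbb E\big[L_\tau\,\mathbf 1\{\text{the answers under shift }0\text{ lie in }\mathcal B\}\big]. \tag{16}
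$$
In particular $\mathbb EL_{\pm t}\le1$.

*Step 4: cancellation.* The terms of odd order in $t$ cancel in the product $L_tL_{-t}$:
$$
-\log(L_tL_{-t})=Dt^2\sum_i|\zeta_i|^2+9D\Big(t^2\|Z_0+Z[b']\|_F^2+t^4\|Z[b'']\|_F^2+2t^2\langle M,Z[b'']\rangle\Big).
$$
With probability $1-o(1)$, $U$ is regular and $\|\Xi\|\le1$. On that event, (11), (14) and (15) bound the right side by $C(DTt^2+DT^2t^4)=o(1)$. Hence $\mathbb E\sqrt{L_tL_{-t}}\ge1-o(1)$, and
$$
\mathbb E\big(\sqrt{L_t}-\sqrt{L_{-t}}\big)^2\le2-2\,\mathbb E\sqrt{L_tL_{-t}}\le o(1).
$$
Thus, with probability $1-o(1)$, the two square roots differ by $o(1)$ and their product is at least $1-o(1)$. This forces $L_t\ge1-o(1)$. By (16), $\nu_t(\mathcal B)\ge\nu_0(\mathcal B)-o(1)$ uniformly in $\mathcal B$. ∎

### 4.3 From the Shift to Dependence

*Proof of Theorem 6.* Put $t=25\gamma/\beta_1$ and $D=\lfloor t^{-2/3}\log^{8/3}(1/t)\rfloor$. With constants depending on $\beta_1$,
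$$
Dh^2t^2=O(\ell^{-2}),\qquad h^2\asymp\gamma^{-4/3}\log^{-14/3}(1/\gamma).
$$
For small $\gamma$, the number $h^2$ exceeds the allowed number of queries. We may therefore assume $T=h^2$.

Fix $M$ with $\|M\|\le1$, and fix $\tau\in\{0,t\}$. Draw $u,v,w$ independently from $\mathcal N(0,I_D/D)$, conditioned to have norm at most $2$. Define
$$
\psi=\left(u,\ \begin{pmatrix}I&M\\M^\top&I\end{pmatrix}^{1/2}\begin{pmatrix}v\\w\end{pmatrix}\right),\qquad\text{so that }|\psi|^2\le20 .
$$
Independently draw a uniform label $Y\in\{-1,1\}$ and a uniform standard basis vector $\mathbf e$ of $\mathbb R^{N^3}$. Set
$$
X=\tfrac15\Big(Y\psi,\ Y\sqrt\tau,\ \sqrt{25-|\psi|^2-\tau}\;\mathbf e\Big).
$$
This is a unit vector in dimension $3D+1+N^3$, which is at most $\gamma^{-4}$ for small $\gamma$. We pad it with zeros to dimension $q$.

If $\tau=0$, then $X$ and $Y$ are independent because $\psi$ is symmetric. If $\tau=t$, the term $r=1$ of (7) and the middle coordinate of $X$ give $\mathrm{gCov}\ge\beta_1t/25=\gamma$ in (2).

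Now draw $M$ from its Gaussian law conditioned on $\|M\|\le1$. The test touches at most $N$ observations. The tuples $(u,v,w,\mathbf e)$ are iid and independent of $M$ and the labels, so we may number them in order of first use.

Removing the conditioning on $M$ and on these $N$ tuples changes their joint law by at most $(3N+1)e^{-cD}$ in total variation. The $N$ basis vectors are distinct with probability at least $1-1/N$. In that case, for $i\ne j$,
$$
25\,Y_iY_j\langle X_i,X_j\rangle=\langle v_i,v_j\rangle+\langle w_i,w_j\rangle+G_{ij}+\tau,
$$
while $\langle X_i,X_i\rangle=1$.

Given $V$, $W$, the labels and its random seed, the test can thus be simulated by a strategy of Section 4.2, outside an event of probability $o(1)$. By Lemma 8 and Theorem 10, its rejection probabilities for $\tau=0$ and $\tau=t$, averaged over $M$, differ by $o(1)$. Hence for some $M$ with $\|M\|\le1$ the two errors sum to at least $1-o(1)$. ∎

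## 5 An Algorithmic View

Once the inner products are known, (5) requires sums of them and at most $2J+1$ linear systems $A_sx=k_s(\bar b_j)$ with $s\le m^{2/3}$. Gaussian elimination would take order $m^2$ operations on the largest system. The regularization in $R_s$ avoids this.

We use randomized coordinate descent [25]. For a positive definite $s\times s$ matrix $A$, each step picks a coordinate with probability proportional to $A_{ii}$ and costs $O(s)$. It multiplies the expected squared error, in the norm $\|x\|_A=(x^\top Ax)^{1/2}$, by at most $1-\lambda_{\min}(A)/\operatorname{tr}A$. Here $\lambda_{\min}(A_s)\ge1$ and $\operatorname{tr}A_s\le2s$, so the factor is at most $1-1/(2s)$.

By (4), $F_s(x,x)\le1$ whenever $\|x\|\le1$. The initial error from the starting point $0$ is therefore at most $1$. By the Cauchy–Schwarz inequality, the error in $F_s(\bar a_j,\bar b_j)$ is at most the $A_s$-norm of the error in the solution. Hence $Cs\log(m+1)$ steps per system change $\hat\theta$ by at most $1/m$ in root mean square. This changes (6) by at most $CK/n$ in root mean square.

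It follows that Theorem 3 holds, with different constants, for an algorithm that uses $O(n^{4/3})$ evaluations and $O(n^{4/3}\log n)$ arithmetic operations. Corollary 4 holds too, with the arithmetic repeated $1+\lceil1/\alpha\rceil$ times. Independent runs of the solver preserve exchangeability, so the Type I bound is unchanged.

## 6 Conclusions

We have shown that the worst-case accuracy of Gini distance covariance, distance covariance and the MMD can be obtained from $O(n^{4/3})$ of the $n^2$ pairwise distances. No adaptive choice of pairs achieves a smaller exponent. With a budget of $T$ distances, the smallest Gini distance covariance that can always be detected is $T^{-3/4}$ up to logarithms, whereas subsampling reaches $T^{-1/2}$.

The results have the following limitations.

- The upper and lower bounds differ by a power of the logarithm.
- The lower bound concerns high-dimensional features accessed through pairwise values. It does not restrict algorithms that read coordinates.
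- The guarantees are for the worst case. On a particular distribution the full statistic may have much smaller variance. The constants have not been optimized, and no experiments are reported.

## Appendix A: Proof of Lemma 8

Dasarathy et al. [26] proved a related $\ell_1$ statement for sketches of sparse matrices by expander graphs. We need the Frobenius norm, and we use three published results.

**(i) Restricted isometry [27].** Let $D/2\le D'\le D$. Since $h\log N=o(D)$, a $D'\times N$ matrix with independent $\mathcal N(0,1/D')$ entries is regular with probability at least $1-2e^{-cD}$.

**(ii) Matrix Bernstein inequality [28].** Let $T_i$ be independent centered $d_1\times d_2$ matrices with $\|T_i\|\le R$. Suppose that $\|\sum_i\mathbb ET_iT_i^\top\|$ and $\|\sum_i\mathbb ET_i^\top T_i\|$ are at most $\sigma^2$. Then
$$
\Pr\Big[\Big\|\sum_iT_i\Big\|\ge\eta\Big]\le(d_1+d_2)\exp\Big(-\frac{\eta^2/2}{\sigma^2+R\eta/3}\Big).
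$$

**(iii) Suprema of chaos processes [29, Theorem 3.1], combined with Dudley's bound.** Let $\mathcal A$ be a set of matrices with Frobenius norms at most $a_F$ and operator norms at most $a_o$. Let $\mathsf N(\eta)$ be its covering number in operator norm, and put $\mathcal I=\int_0^\infty\sqrt{\log\mathsf N(\eta)}\,d\eta$. For a standard Gaussian vector $g$ and $x>0$,
$$
\sup_{A\in\mathcal A}\big||Ag|^2-\|A\|_F^2\big|\le C(\mathcal I^2+\mathcal Ia_F+a_Fa_o)+x,
$$
except with probability at most $2\exp\big(-c\min\{x^2/(a_o^2(\mathcal I+a_F)^2),\,x/a_o^2\}\big)$.

Let $V$ and $W$ be independent matrices as in (i). We first show that, with probability at least $1-Ce^{-cD}$,
$$
\tfrac14\|B\|_F^2\le\|VBW^\top\|_F^2\le\tfrac94\|B\|_F^2\quad\text{for all sparse }B. \tag{17}
$$
Condition on a regular $V$, and let $\mathcal A=\{VB:B\text{ sparse},\ \|B\|_F=1\}$. Regularity, applied to each column of $B$, gives $\frac12\le\|A\|_F^2\le2$ on $\mathcal A$.

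*Covering at small scales.* On each sparse support, the map $B\mapsto VB$ is $\sqrt2$-Lipschitz in Frobenius norm. Counting supports and covering a sphere on each gives
$$
\log\mathsf N(\eta)\le Ch^2\log(CN/\eta),\qquad0<\eta\le1. \tag{18}
$$

*Covering at large scales.* Let $h^{-1/2}\le\eta\le1$ and $k=20h\ell/\eta^2$. We sparsify $B$ by sampling its entries, as in [30].

First delete the entries with $|B_{ij}|\le\eta/h$. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality and (9) show that this changes $x^\top VBy$ by at most
$$
\frac\eta h\sum_{(i,j):B_{ij}\ne0}|\langle x,v_i\rangle|\,|y_j|\le\frac\eta h\sqrt{2h}\sqrt h=\sqrt2\,\eta .
$$
Keep each remaining entry independently with probability $\pi_{ij}=\min(1,kB_{ij}^2)$, and divide it by $\pi_{ij}$ if it is kept. The resulting change in $VB=\sum_{i,j}B_{ij}v_ie_j^\top$ is a sum of independent centered matrices, one for each entry with $\pi_{ij}<1$.

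Each summand has norm at most $\sqrt2/(k|B_{ij}|)\le\sqrt2\eta/(20\ell)$. Its scalar coefficient has variance at most $1/k$. By (9) and the bound on the columns of $B$, we may take $\sigma^2=2h/k$ in (ii). Thus the change has norm at most $\eta$ with probability at least $1-(D+N)D^{-4}$.

By Markov's inequality, at most $2k$ entries are kept with probability at least $1/2$. Some outcome therefore has both properties. Its entries have absolute value at most $1$. Rounding them to multiples of $\eta/(4k)$ changes the product with $V$ by at most $\eta$.

Every element of $\mathcal A$ is thus within $4\eta$ of one of at most $(CN^2k/\eta)^{2k}$ matrices. Hence
$$
\log\mathsf N(8\eta)\le Ch\ell^2/\eta^2,\qquad h^{-1/2}\le\eta\le1. \tag{19}
$$

*Conclusion.* Use (18) below the radius $8h^{-1/2}$ and (19) above it. This gives $\mathcal I\le C\sqrt h\,\ell^2=o(\sqrt D)$.

We can write $\|AW^\top\|_F^2=|\tilde Ag|^2$, where $\tilde A=(I_{D'}\otimes A)/\sqrt{D'}$ and $g$ is a standard Gaussian vector. The set of matrices $\tilde A$ has $a_F=\sqrt2$, $a_o=\sqrt{2/D'}$ and entropy integral $o(1)$. Moreover $\|\tilde A\|_F=\|A\|_F$. Applying (iii) with $x=1/8$ proves (17).

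Now return to the matrices of Section 4.2. Fix $\mathcal C$ and condition on the columns indexed by it. The remaining projected columns $P_{\mathcal C}v_i$ and $P'_{\mathcal C}w_i$ are independent Gaussian vectors in spaces of dimension $D'=D-|\mathcal C|$. So (17) holds for them, with both bounds multiplied by $(D'/D)^2=1-o(1)$. This gives (10) for the set $\mathcal C$.

There are at most $(N+1)^{2h}=e^{o(D)}$ such sets. A union bound, together with (i) for $U$, $V$ and $W$, completes the proof. ∎

## Appendix B: Proof of Lemma 9

Condition on $U$. The answers are then equivalent to adaptive linear measurements $\langle M,H_e\rangle$ of the Gaussian matrix $M$.

*A martingale for a fixed set.* Fix a set $\mathcal C$ with $|\mathcal C|\le2h$, and fix numbers $b_e$ for all pairs $e$. Let $\mathcal K$ be the kernel of the orthogonal projection $Z\mapsto P_{\mathcal C}ZP'_{\mathcal C}$. It contains $H_e$ whenever $e$ meets $\mathcal C$.

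Stop the strategy just before any query that would give a vertex outside $\mathcal C$ degree greater than $h$. Let $\mathcal F_k$ be generated by $U$, the projection of $M$ onto $\mathcal K$, and the first $k$ answers. Let $\mathcal M_k$ be the span of $\mathcal K$ and the first $k$ queried matrices $H_e$.

Each query is determined by the earlier answers. By induction on $k$, the projection of $M$ onto $\mathcal M_k^\perp$ is, given $\mathcal F_k$, a centered isotropic Gaussian with variance $1/(9D)$ in each direction.

Define $Z_k\in\mathcal M_k$ in the same way as $Z[b]$, using the set $\mathcal C$ and those of the first $k$ edges that avoid $\mathcal C$. The stopping rule ensures that (10) and (11) apply. The sequence starts at the zero matrix and is kept constant after stopping.

The difference $Z_k-Z_{k-1}$ is $\mathcal F_{k-1}$-measurable. It is orthogonal to $\mathcal K$, and by (11) it is orthogonal to every previously queried $H_e$. It is therefore orthogonal to $\mathcal M_{k-1}$, and in particular to $Z_{k-1}$. Consequently, for every real $\lambda$,
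$$
\exp\Big(\lambda\langle M,Z_k\rangle-\frac{\lambda^2\|Z_k\|_F^2}{18D}\Big)
$$
is a martingale with mean $1$.

If $\mathcal C$ is the final set of hubs, the strategy is never stopped and $Z_T=Z[b]$. Suppose that the sum of $b_e^2$ over every graph of maximum degree at most $h$ is at most $\varsigma$. Then $\|Z_T\|_F^2\le3\varsigma$, and optimizing over $\lambda$ gives
$$
\Pr\big[\text{the hub set is }\mathcal C\text{ and }\langle M,Z[b]\rangle>s\big]\le\exp\Big(-\frac{3Ds^2}{2\varsigma}\Big),\qquad s>0. \tag{20}
$$

*Sign vectors.* As in [31], we bound the operator norm through vectors with entries $0$ and $\pm1$. Let $x,y$ be such vectors, with supports of sizes $a\ge a'\ge1$. Take $b_{ij}=x_iy_j+x_jy_i$. Then (12) gives $\langle M,Z[b]\rangle=x^\top\Xi y$, and we may take $\varsigma=2a'\min(a,h)$.

Put $s=\sqrt{aa'}/(1+\log N)$. Since $D/h\ge\ell^5$, the bound in (20) is at most $\exp(-c\ell^3\max(a,h))$. For a given $a$, the number of triples $(\mathcal C,x,y)$ is at most $\exp(C\ell\max(a,h))$. We sum over all triples and use the symmetry of $\Xi$. With probability $1-o(1)$,
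$$
|x^\top\Xi y|\le\frac{|x|\,|y|}{1+\log N}\qquad\text{for all }x,y\in\{0,\pm1\}^N. \tag{21}
$$

*General vectors.* Let $x$ be a unit vector. Write its sorted absolute entries as $x_1^*\ge\dots\ge x_N^*$, and put $x_{N+1}^*=0$. Then $x=\sum_l(x_l^*-x_{l+1}^*)x^{(l)}$, where $x^{(l)}$ holds the signs of the $l$ largest entries. Summation by parts and the Cauchy–Schwarz inequality give
$$
\sum_l(x_l^*-x_{l+1}^*)\,|x^{(l)}|\le\sum_lx_l^*\big(\sqrt l-\sqrt{l-1}\big)\le\sqrt{1+\log N}.
$$
Decomposing two unit vectors in this way and applying (21) yields $\|\Xi\|\le1$. ∎
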